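# The sharp rate of convergence of the ε-perturbation in topology optimization of flow networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Hagen–Poiseuille networks are usually computed with a lower bound ε > 0 on the cross-section areas. Klarbring, Petersson, Torstenfelt and Karlsson proved that cluster points of such designs, as ε → 0, solve the problem without the bound. They left open whether all solutions are reached. We study their problem for a connected ground structure with at least one prescribed pressure. Inflows, pressures, volume forces, upper bounds and the volume exponent σ > 0 are arbitrary.

We prove that the whole set of optimal designs converges in the Hausdorff distance, with error $O(\varepsilon^{\min\{1,\sigma/2\}})$. The exponent is sharp for every σ, and no uniqueness or non-degeneracy is assumed. All solutions are reached if σ ≥ 2, while for every σ < 2 a triangle gives a counterexample. If σ ≠ 2 and the volume is scarce, then for small ε the pipes at the lower bound are exactly those absent from the limit design, and that design obeys an explicit selection rule. The main tool is a cubic growth estimate that holds at every local optimum when σ < 2 and the volume is scarce.

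## 1. Introduction

In the ground structure approach, a topology is found by letting the areas of superfluous members vanish. The state equations may then become singular, so in practice the areas are bounded below by a small number ε. Klarbring et al. [9] introduced this method for networks of pipes, under a constraint on the generalized volume $\sum_k\ell_kx_k^\sigma$. Their main theoretical result, Proposition 6, says that the set of global solutions is upper semi-continuous at ε = 0. It gives no error estimate, and it does not say that the solution sets converge or that the right pipes are removed. A footnote in [9] points out that lower semi-continuity is not established.

The purpose of this paper is to settle these matters in the generality of [9], for a connected ground structure with at least one prescribed pressure. The solution sets always converge, with error $O(\varepsilon^{\min\{1,\sigma/2\}})$, and this exponent cannot be improved. For the ordinary volume constraint, σ = 1, the worst-case error is thus of order $\sqrt\varepsilon$. Lower semi-continuity holds for all data if and only if σ ≥ 2. If σ ≠ 2 and the volume is scarce, in the sense of Section 3, an optimal topology can be read off exactly for all small ε.

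The closest earlier results concern continuity with respect to the lower bound for trusses, see Petersson [11] and Patriksson and Petersson [10]. Evgrafov and Patriksson [6] treat convergence of both global solutions and stationary points, and Evgrafov [5] extends the flow problem to variable geometry. As far as we know, the convergence results in this line of work are qualitative. The structure of optimal networks without bounds on the areas is studied by Durand [4], Chang and Roper [3] and, recently, Alkhaled et al. [1]. These papers concern the unperturbed problem.

Several ideas used below come from elsewhere. The flow formulation and the change of variables are those of [9]. Deriving a rate from a growth condition is standard in perturbation theory [2], where the growth condition is normally a hypothesis. Our case σ = 2 uses polyhedral arguments in the manner of Hoffman [7] and Robinson [12]. Hu et al. [8] showed that local minimizers of unconstrained $\ell_p$-regularized least squares, $0<p<1$, automatically have quadratic growth, and the idea of excluding degeneracy by a negative fourth-order term is taken from that setting. In our problem the volume constraint and the upper bounds change the conclusion: degenerate optima do occur, but the growth is always at least cubic.

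Sections 2 and 3 describe the state problem and the optimization problem. The two theorems are stated in Section 4. Section 5 contains the examples that establish sharpness, and Section 6 lists some open questions. The convergence proofs are given in Appendix A.

## 2. State problem

### 2.1. Basic equations

The ground structure has $m$ pipes, with lengths $\ell_k>0$ and areas $0\le x_k\le\bar x_k$, where $0<\bar x_k<\infty$. Let $B$ be its pipe–node incidence matrix. Inflows $\bar Q_\alpha$ are given on a set of nodes α, and pressures $\bar p_\beta$ on the complementary set β. **Throughout, the ground structure is connected and β ≠ ∅.**

In units where the viscosity satisfies $8\pi\mu=1$, the flows $q$ and pressures $p$ solve

$$q_k=\frac{x_k^2}{\ell_k}(Bp+f)_k,\qquad B_\alpha^\top q=\bar Q_\alpha,\qquad p_\beta=\bar p_\beta .$$

Here $f$ represents the volume forces, and $B_\alpha$, $B_\beta$ consist of the indicated columns of $B$. Put

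$$\mathcal A=\{q\mid B_\alpha^\top q=\bar Q_\alpha\}\neq\emptyset,\qquad \mathcal Z=\ker B_\alpha^\top,\qquad g=f+B_\beta\bar p_\beta .$$

We work with the variables and exponents

$$y_k=x_k^\sigma,\qquad \bar y_k=\bar x_k^\sigma,\qquad \nu=2/\sigma,\qquad \rho=(1+\nu)/2 .$$

For scalars, let $\psi(y,q)=q^2/(2y^\nu)$ if $y>0$. Let $\psi(0,0)=0$ and $\psi(0,q)=+\infty$ for $q\ne0$. Define

$$E(y,q)=\sum_k\ell_k\psi(y_k,q_k)-g^\top q,\qquad \Phi(y)=\inf_{q\in\mathcal A}E(y,q).\tag{1}$$

By [9, Eq. (A.7)], $\Phi(y)$ equals the objective $\varphi(x)$ of that paper. For uniform prescribed pressure and $f=0$, it is half the dissipation plus a constant. When $\Phi(y)$ is finite, the infimum is attained at a unique $q$, the flow of the design.

### 2.2. Properties of the energy

The function $E$ is lower semi-continuous and non-increasing in $y$. It is bounded below by $E(\bar y,q)$, a strictly convex quadratic function of $q$. Hence Φ is lower semi-continuous and non-increasing. Since $q^2/z$ is jointly convex, Φ is a convex function of the variables $z_k=y_k^\nu$.

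Let $\bar q$ be the flow of the full design $\bar y$.

**Proposition 1.** *For $0\le y\le\bar y$ we have $\Phi(y)\ge\Phi(\bar y)$. Equality holds if and only if $y_k=\bar y_k$ whenever $\bar q_k\neq0$.*

**Proof.** If $q$ is the flow of $y$, then $E(y,q)\ge E(\bar y,q)\ge E(\bar y,\bar q)$. Equality forces $q=\bar q$, and then $y_k=\bar y_k$ wherever $\bar q_k\ne0$. Conversely, the latter condition gives $\Phi(y)\le E(y,\bar q)=\Phi(\bar y)$. □

## 3. Optimization problem

Given $V>0$ and $\varepsilon\ge0$, the problem is

$$(\mathscr P)_\varepsilon\qquad \min\ \varphi(x)\quad\text{subject to}\quad \sum_k\ell_kx_k^\sigma\le V,\quad \varepsilon\mathbf 1\le x\le\bar x .$$

With $\delta=\varepsilon^\sigma$, this amounts to minimizing Φ over the polytope

$$Y_\delta=\{y\mid \ell^\top y\le V,\ \delta\mathbf 1\le y\le\bar y\}.$$

The set of global solutions is denoted by $\Omega^*(\varepsilon)$ in the variables $x$, and by $\Omega_\delta$ in the variables $y$. It is non-empty and compact for all small $\varepsilon\ge0$. A *local solution* is a local minimizer with finite objective value.

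We call the volume *scarce* if

$$V\le V_0:=\sum_{k:\ \bar q_k\ne0}\ell_k\bar y_k .$$

In the opposite case, every pipe that carries flow in the full design can be given its maximal area, with volume to spare.

For a design with flow $q$, and a pipe with $y_k>0$, put

$$\theta_k=-\partial_y\psi(y_k,q_k)=\tfrac\nu2\,q_k^2\,y_k^{-\nu-1}.$$

This is $1/\sigma$ times the dissipation per unit generalized volume. The next proposition is the form of Murray's law that we need, cf. [9, Section 4].

**Proposition 2.** *At a local solution of $(\mathscr P)_\varepsilon$, $\varepsilon\ge0$, we have $\theta_k\ge\theta_j$ whenever $y_k>\delta$ and $0<y_j<\bar y_j$.*

**Proof.** Otherwise, moving a little volume from pipe $k$ to pipe $j$ with $q$ fixed lowers $E$, and hence Φ. □

**Proposition 3.** *Let $V\le V_0$, and let $y^*$ be a local solution of $(\mathscr P)_0$ with flow $q^*$. Then $\ell^\top y^*=V$, and $q_k^*\neq0$ whenever $y_k^*>0$.*

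**Proof.** If $y_k^*>0=q_k^*$, a small decrease of $y_k^*$ does not increase Φ, and so gives another local solution. Thus, if either claim fails, there is a local solution $y'$ with $\ell^\top y'<V$. It minimizes Φ locally on the box $0\le y\le\bar y$. By convexity in $z$, it does so globally. Proposition 1 then gives $\ell^\top y'\ge V_0\ge V$, a contradiction. □

For such a local solution, define the sets of retained and removed pipes and two numbers:

$$S=\{k\mid y_k^*>0\},\qquad R=\{k\mid y_k^*=0\},\qquad \lambda=\min_{k\in S}\theta_k^*>0,\qquad L=\sum_{k\in R}\ell_k .$$

By Proposition 2,

$$\theta_k^*=\lambda\quad\text{if }0<y_k^*<\bar y_k.\tag{2}$$

We call the solution *regular* if no pipe at its upper bound has the same value of θ as a retained pipe below its upper bound. In particular, it is regular if no upper bound is attained.

## 4. ε-Perturbation and convergence of optimal designs

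Let $d_H$ denote the Hausdorff distance. The constants below depend on the data of the problem, but not on ε.

**Theorem 1.** *For every σ > 0 and all data as in Sections 2 and 3, there are a non-empty compact set $\Omega^\sharp\subset\Omega^*(0)$ and constants $C,\varepsilon_0>0$ such that*

$$d_H\big(\Omega^*(\varepsilon),\Omega^\sharp\big)\le C\,\varepsilon^{\min\{1,\sigma/2\}},\qquad 0<\varepsilon<\varepsilon_0 .\tag{3}$$

*Moreover:*

*(a) If σ ≥ 2 or $V>V_0$, then $\Omega^\sharp=\Omega^*(0)$.*

*(b) For every σ < 2 there is a network with $\Omega^\sharp\ne\Omega^*(0)$.*

*(c) For every σ > 0 there is a network for which the left side of (3) is at least $c\,\varepsilon^{\min\{1,\sigma/2\}}$ for all small ε, with $c>0$.*

**Theorem 2.** *Let $V\le V_0$ and σ ≠ 2. Then $\Omega^*(0)$ is finite, and it is a single point if σ > 2. For all small ε > 0, every $x\in\Omega^*(\varepsilon)$ and the point $x^*\in\Omega^\sharp$ nearest to it satisfy the following.*

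*(a) $x_k=\varepsilon$ if and only if $x_k^*=0$.*

*(b) If σ > 2, or if $x^*$ is regular, then $|x_k-x_k^*|\le C\varepsilon^\sigma$ for all retained pipes.*

*(c) $x^*$ minimizes $\lambda L$ over $\Omega^*(0)$, and*

$$\min(\mathscr P)_\varepsilon=\min(\mathscr P)_0+\varepsilon^\sigma\min_{\Omega^*(0)}\lambda L+o(\varepsilon^\sigma).$$

*In addition:*

*(d) If σ < 2, every local solution $x^*$ of $(\mathscr P)_0$ is strict. For all small ε > 0, problem $(\mathscr P)_\varepsilon$ has a local solution $x$ that satisfies $\|x-x^*\|\le C\varepsilon^{\sigma/2}$, (a) and (b). Here the constants may also depend on $x^*$.*

**Proof.** Parts (b) and (c) of Theorem 1 are shown in Section 5. Everything else is proved in Appendix A. □

**Remark 1.** Suppose that σ < 2, $f=0$, $\bar p_\beta$ is uniform, $\bar q\ne0$, and $\ell_k\bar y_k>V$ for all $k$. This is the setting of arterial trees without effective upper bounds. Then $V<V_0$ and every solution is regular. Also $g^\top q$ is constant on $\mathcal A$, so we may take $g=0$. By (2),

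$$\lambda V=\sum_{k\in S}\ell_ky_k^*\theta_k^*=\nu\,\Phi(y^*),$$

so λ is the same for all global solutions. By Theorem 2(c), the perturbation can therefore reach only those optimal networks whose *total pipe length is greatest*.

**Remark 2.** The estimate in Theorem 2(b) has the exact order when $R\neq\emptyset$. Indeed, by (a), the retained pipes must give up the volume $L\varepsilon^\sigma$.

## 5. Examples

In Sections 5.1 and 5.3 we take $g=0$ and $\ell_k\bar y_k>V$ for all $k$. For $q\neq0$, Hölder's inequality then gives

$$\min_{y\in Y_0}E(y,q)=\tfrac12V^{-\nu}\Big(\sum_k\ell_k|q_k|^{1/\rho}\Big)^{2\rho}.\tag{4}$$

The minimum is attained only when $y_k$ is proportional to $|q_k|^{1/\rho}$ and all volume is used.

### 5.1. An optimal network that is not reached

Let σ < 2, so that ρ > 1. Consider a triangle with zero pressure at node 0 and unit outflows at nodes 1 and 2. The lengths are $\ell_{01}=\ell_{12}=1$ and $\ell_{02}=2^{1/\rho}$. The admissible flows are $(q_{01},q_{12},q_{02})=(1+t,\,t,\,1-t)$, and the sum in (4) is

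$$|1+t|^{1/\rho}+|t|^{1/\rho}+2^{1/\rho}|1-t|^{1/\rho}.$$

This function is strictly concave on $[-1,0]$ and on $[0,1]$, and increases as $t$ moves away from $[-1,1]$. It equals $1+4^{1/\rho}$ at $t=-1$, and $1+2^{1/\rho}$ at both $t=0$ and $t=1$.

There are thus exactly two optimal designs. The first has $L=1$ and the second has $L=2^{1/\rho}$. By Remark 1, $\Omega^\sharp$ contains only the first. This proves Theorem 1(b).

### 5.2. Sharpness of the rate

Let σ ≥ 2. If some solution has a removed pipe, Theorem 1(a) shows that the left side of (3) is at least ε. A ground structure with an unloaded dead-end pipe is such an example.

Now let σ < 2, and put $\xi=\sqrt{(\nu-1)/(2\nu)}\in(0,1)$. A junction with outflow 2 is fed from two pressure nodes, through pipes of lengths $\ell_1=1+\xi$ and $\ell_2=1-\xi$. Note that $\nu\ell_1\ell_2=\rho$. The prescribed pressures are $\ell_1$ and $\ell_2$, respectively, and $f=0$. A third pipe, of length 1, leads from the junction to a dead end. Take $V=2$ and $\bar y=(1,1+\eta,1)$, where η > 0 is small.

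The admissible flows are $q=(1-u,1+u,0)$, and $g=(\ell_1,\ell_2,0)$. For small η, $\bar q$ is close to $(1,1,0)$, so $V<V_0$. Consider the feasible designs

$$y_1=1-\frac{\ell_2t}{\rho},\qquad y_2=1+\frac{\ell_1t}{\rho}-\frac{\delta}{\ell_2},\qquad y_3=\delta,\qquad 0\le t\le\frac{\rho}{\ell_1}\Big(\eta+\frac\delta{\ell_2}\Big).$$

The function Φ is non-increasing and independent of $y_3$, so a minimizer on this segment is a global solution. For δ = 0, all solutions lie on the segment, by Proposition 3.

Expansion at $t=u=\delta=0$ gives

$$E=\text{const}+\tfrac\nu2\delta+(u-t)^2+\nu\delta(u-\ell_1t)+\frac{\nu\rho}{2\ell_2}\delta^2+\text{terms of order}\ge3 .$$

For $u=t$ and δ = 0, the cubic term is $(\nu-1)\xi t^3/(3\rho)$; this also follows from (A.5) below. Minimizing over $u$ gives an analytic function $G(t,\delta)=\Phi(y)$ with

$$\partial_tG=\frac{(\nu-1)\xi}{\rho}\,t^2-\nu\xi\delta+O(t^3+t\delta+\delta^2).$$

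Fix η so small that, on the whole segment and for small δ, the remainder is at most half of $(\nu-1)\xi t^2/\rho+\nu\xi\delta$ in absolute value.

For δ = 0 we get $\partial_tG>0$ when $t>0$. Hence $(1,1,0)$ is the only solution. For small δ > 0 we get $\partial_tG<0$ on an interval $0\le t\le c\sqrt\delta$. Hence $(\mathscr P)_\varepsilon$ has a solution with $1-x_1\ge c'\varepsilon^{\sigma/2}$. This proves Theorem 1(c), and shows that regularity cannot be dropped from Theorem 2(b).

### 5.3. The exceptional value σ = 2

Theorem 2(a) fails for σ = 2. Let a node $O$ with unit outflow be joined to a pressure node by a pipe of length 1. Join $O$ also to an unloaded node $M$, and join $M$ to three further pressure nodes. These four additional pipes have length 2/3, and all prescribed pressures are zero.

By (4) with ρ = 1, the unique solution of $(\mathscr P)_0$ uses only the first pipe. Suppose that the other four all have area ε in a solution of $(\mathscr P)_\varepsilon$, with ε small. Then $p_M=p_O/4$, so the pressure gradient in $MO$ is 9/8 times that in the first pipe. For σ = 2, $\theta_k$ is half the squared pressure gradient, so this contradicts Proposition 2.

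## 6. Further work

Three questions remain. (i) The constants $C$ and $\varepsilon_0$ are not explicit, and computable bounds would be useful in practice. (ii) When several solutions minimize $\lambda L$, Theorem 1 shows that a definite subset is selected, but we have not identified it in terms of the data. (iii) Theorem 2(d) approximates a given local solution. It does not describe the limits of arbitrary local solutions of $(\mathscr P)_\varepsilon$, such as those produced by an algorithm.

## Appendix A. Proof of Theorems 1 and 2

### A.1. Preliminaries

The symbol ∘ denotes the componentwise product, and $c$, $C$ are positive constants that may change from line to line. We use three published results.

* **Klarbring et al. [9, Proposition 6].** If $\delta_n\downarrow0$ and $y^n\in\Omega_{\delta_n}$, then a subsequence converges to a point of $\Omega_0$.
* **Hoffman [7].** If a finite system of linear equations and inequalities is solvable, the distance from any point to its solution set is at most $C$ times the violation of the system at that point. The constant depends only on the coefficient matrix.
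* **Wilkie [13].** A subset of ℝ that is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$, with real parameters, is a finite union of points and intervals.

The areas are recovered from $y$ through the estimate

$$\|x-x'\|\le C\|y-y'\|^{\min\{1,1/\sigma\}}.\tag{A.1}$$

For components bounded away from zero, the exponent can be taken to be 1.

#### A.1.1. The case $V>V_0$

By Proposition 1, for small $\delta\ge0$ the set $\Omega_\delta$ consists of those $y\in Y_\delta$ with $y_k=\bar y_k$ whenever $\bar q_k\ne0$. Thus $\Omega_\delta\subset\Omega_0$, and $\Omega_0$ contains a point $y^c>0$. Let $C_1=1/\min_ky_k^c$. For every $y^0\in\Omega_0$, the point $(1-C_1\delta)y^0+C_1\delta y^c$ belongs to $\Omega_\delta$. So $d_H(\Omega_\delta,\Omega_0)\le C\delta$, and (A.1) gives (3) with $\Omega^\sharp=\Omega^*(0)$.

**From now on, $V\le V_0$.**

#### A.1.2. Approximating sequences

Let $y^*$ be a local solution of $(\mathscr P)_0$, and fix $j_0\in S$ with $\theta_{j_0}^*=\lambda$. Define $\hat y(\delta)$ by giving the value δ to all pipes in $R$ and subtracting $L\delta/\ell_{j_0}$ from $y_{j_0}^*$. For small δ this design lies in $Y_\delta$, and

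$$\Phi(\hat y(\delta))\le E(\hat y(\delta),q^*)=\Phi(y^*)+\lambda L\delta+O(\delta^2).\tag{A.2}$$

Let $U$ be the whole space or a closed ball centred at $y^*$. We call $y^n\to y^*$ an *approximating sequence* if $y^n$ minimizes Φ over $Y_{\delta_n}\cap U$, where $\delta_n\ge0$ and $\delta_n\to0$. For large $n$, $y^n$ is then a local solution. We denote its flow by $q^n$.

**Lemma A.1.** *Along an approximating sequence, $q^n\to q^*$. For large $n$ we have $\ell^\top y^n=V$, and $\theta_k^n\ge\lambda/2$ whenever $y_k^n>\delta_n$.*

**Proof.** By (A.2), $\limsup E(y^n,q^n)\le\Phi(y^*)$, so $q^n$ is bounded. By lower semi-continuity, every cluster point minimizes $E(y^*,\cdot)$ on $\mathcal A$, and hence equals $q^*$. In particular, $\theta_k^n\to\theta_k^*\ge\lambda$ for $k\in S$.

Suppose that $\ell^\top y^n<V$, or that $y_k^n>\delta_n$ for some $k\in R$. Then the pipes in $S$ hold less volume than $V$, so $y_j^n<y_j^*\le\bar y_j$ for some $j\in S$. In the first case, enlarging pipe $j$ lowers Φ, which is impossible. In the second, Proposition 2 gives $\theta_k^n\ge\theta_j^n\ge\lambda/2$. □

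It suffices to prove the estimates for global solutions along subsequences of approximating sequences. Indeed, if a uniform estimate failed, there would be a sequence of solutions along which it fails by an ever larger factor. By [9, Proposition 6], that sequence has an approximating subsequence.

### A.2. The case σ < 2

Here ν > 1 and ρ > 1.

#### A.2.1. The removed pipes

**Lemma A.2.** *Along an approximating sequence, $y_k^n=\delta_n$ and $|q_k^n|\le C\delta_n^\nu$ for all $k\in R$ and large $n$.*

**Proof.** Assume $R\neq\emptyset$, and put $\eta_n=\max_{k\in R}y_k^n$. There is nothing to prove if $\eta_n=0$.

The system $q\in\mathcal A$, $q_R=0$ is solved by $q^*$. By Hoffman's bound, it has a solution $\tilde q$ with $\|\tilde q-q^n\|\le C\|q_R^n\|$. We have $E(y^n,q^n)\le E(y^n,\tilde q)$. The linear term of $E$ and the terms with $k\in S$ are uniformly Lipschitz in $q$ near $q^*$. Hence

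$$c\,\eta_n^{-\nu}\|q_R^n\|^2\le\sum_{k\in R}\ell_k\psi(y_k^n,q_k^n)\le C\|q_R^n\| ,$$

and so $\|q_R^n\|\le C\eta_n^\nu$. A pipe $k\in R$ with $y_k^n=\eta_n$ therefore has $\theta_k^n\le C\eta_n^{\nu-1}\to0$. Lemma A.1 now forces $\eta_n=\delta_n$ for large $n$. □

#### A.2.2. Growth at a local solution

Write $w=(y_S,q_S)$, and define

$$F(w)=\sum_{k\in S}\big(\ell_k\psi(y_k,q_k)-g_kq_k\big),\qquad X=\{w\mid y_S\le\bar y_S,\ \ell_S^\top y_S\le V,\ (q_S,0)\in\mathcal A\}.$$

The function $F$ is analytic near $w^*=(y_S^*,q_S^*)$. By (1), $w^*$ is a local minimizer of $F$ on $X$.

**Lemma A.3.** *For $w\in X$ near $w^*$,*

$$F(w)-F(w^*)\ge c\|w-w^*\|^3 .$$

*If $y^*$ is regular, the exponent 3 can be replaced by 2.*

**Proof.** *Step 1: the critical cone.* By Proposition 3, no component of $w^*$ vanishes. We may thus describe a direction $h=(b,a)$ by the line

$$y_k=y_k^*(1+tb_k),\qquad q_k=q_k^*(1+ta_k).$$

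The feasible directions form the polyhedral cone $\mathcal T$ given by

$$b_k\le0\ \text{ if }y_k^*=\bar y_k,\qquad \sum_{k\in S}\ell_ky_k^*b_k\le0,\qquad (q_S^*\circ a,0)\in\mathcal Z .$$

Put $\omega_k=\ell_k\psi(y_k^*,q_k^*)=\ell_ky_k^*\theta_k^*/\nu>0$. Along the line,

$$F=F(w^*)+tF_1(h)+t^2F_2(h)+t^3F_3(h)+O(t^4),$$

uniformly for bounded $h$, where $F_1$ is linear and

$$F_2=\sum_{k\in S}\omega_k\big(a_k^2-2\nu a_kb_k+\nu\rho b_k^2\big),$$

$$F_3=\nu\sum_{k\in S}\omega_k\Big(-a_k^2b_k+2\rho a_kb_k^2-\frac{\rho(\nu+2)}3b_k^3\Big).$$

Since $q^*$ is the flow of $y^*$, the part of $F_1$ that depends on $a$ vanishes on $\mathcal T$. Hence, on $\mathcal T$,

$$F_1=-\lambda\sum_{k\in S}\ell_ky_k^*b_k-\sum_{k\in S}\ell_ky_k^*(\theta_k^*-\lambda)b_k .$$

By (2), the first sum and each term of the second are non-positive. The critical cone $\mathcal K=\{h\in\mathcal T\mid F_1(h)=0\}$ is therefore described within $\mathcal T$ by

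$$\sum_{k\in S}\ell_ky_k^*b_k=0,\qquad b_k=0\ \text{ if }\theta_k^*>\lambda .$$

Local minimality gives $F_2\ge0$ on $\mathcal K$. We claim that

$$h\in\mathcal K\setminus\{0\},\quad F_2(h)=0\quad\Longrightarrow\quad F_3(h)>0.\tag{A.3}$$

*Step 2: the form of a degenerate direction.* Let $h$ be as in (A.3), and put $J=\{k\in S\mid b_k\ne0\}$. This set is non-empty, since otherwise $F_2(h)=\sum\omega_ka_k^2>0$. On $J$ we have $\theta_k^*=\lambda$, so $\omega_k$ is proportional to $\ell_ky_k^*$ there. Write

$$W=\sum_{k\in J}\omega_k,\qquad \langle v\rangle=\frac1W\sum_{k\in J}\omega_kv_k,\qquad m_i=\langle b^i\rangle .$$

Then $m_1=0$ and $m_2>0$.

Any small change of $b_J$ that preserves $\langle b\rangle$ keeps $h$ in $\mathcal K$, and $h$ minimizes $F_2$ on $\mathcal K$. Since $\partial F_2/\partial b_k=-2\nu\omega_k(a_k-\rho b_k)$, there is a number τ with

$$a_k=\tau+\rho b_k,\qquad k\in J.\tag{A.4}$$

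Substitute this and use $\nu=2\rho-1$. Along the line, the sum $\sum_J\ell_k\psi$ becomes

$$W\big[(1+\tau t)^2-\rho(\rho-1)m_2t^2+\kappa m_3t^3\big]+O(t^4),\qquad \kappa=\tfrac13\rho(\rho-1)(2\rho-1)>0 .$$

The rest of $F$ is a polynomial in $t$ of degree at most two. Thus

$$F_3(h)=W\kappa m_3.\tag{A.5}$$

*Step 3: a curved comparison path.* Keep $q_k(t)=q_k^*(1+ta_k)$, and keep $y_k=y_k^*$ outside $J$. On $J$, distribute the volume according to Murray's law:

$$y_k(t)=y_k^*\,\frac{(1+ta_k)^{1/\rho}}{M(t)},\qquad M(t)=\big\langle(1+ta)^{1/\rho}\big\rangle .$$

The total volume is constant. By (A.4), $y_k'(0)=y_k^*b_k$, which is negative for every pipe of $J$ at its upper bound. So the path lies in $X$ for small $t\ge0$.

On this path, $\sum_J\ell_k\psi=WM(t)^{2\rho}$. With $u=t/(1+\tau t)$, (A.4) gives

$$M(t)^{2\rho}=(1+\tau t)^2\,\big\langle(1+\rho bu)^{1/\rho}\big\rangle^{2\rho}.$$

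We use $m_1=0$ and the expansion

$$(1+\rho z)^{1/\rho}=1+z-\frac{\rho-1}2z^2+\frac{(\rho-1)(2\rho-1)}6z^3-\frac{(\rho-1)(2\rho-1)(3\rho-1)}{24}z^4+O(z^5).$$

This yields

$$\big\langle(1+\rho bu)^{1/\rho}\big\rangle^{2\rho}=1-\rho(\rho-1)m_2u^2+\kappa m_3u^3+H_4u^4+O(u^5),$$

where, because $m_4\ge m_2^2$,

$$H_4=-\frac\kappa4\big[(3\rho-1)m_4-3(\rho-1)m_2^2\big]\le-\frac\kappa2m_2^2<0 .$$

The values of $F$ on the path and on the line therefore agree through order $t^2$. Since $F_1(h)=F_2(h)=0$, on the path we have

$$F-F(w^*)=W\big[\kappa m_3t^3+(H_4-\tau\kappa m_3)t^4\big]+O(t^5).$$

If $m_3\le0$, this is negative for small $t>0$, contrary to local minimality. Hence $m_3>0$, and (A.3) follows from (A.5).

*Step 4: cubic growth.* If cubic growth fails, there are unit vectors $h^n\in\mathcal T$, with $h^n\to h$, and numbers $t_n\downarrow0$ such that

$$t_nF_1(h^n)+t_n^2F_2(h^n)+t_n^3F_3(h^n)\le o(t_n^3).\tag{A.6}$$

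Recall that $F_1(h^n)\ge0$. Dividing by $t_n$ shows that $h\in\mathcal K$. Dropping the first term and dividing by $t_n^2$ shows that $F_2(h)=0$.

By Hoffman's bound, $\operatorname{dist}(h^n,\mathcal K)\le CF_1(h^n)$. Since $F_2\ge0$ on $\mathcal K$, it follows that $F_2(h^n)\ge-CF_1(h^n)$. The first two terms in (A.6) thus have a non-negative sum for large $n$. So $F_3(h)\le0$, contradicting (A.3).

*Step 5: the regular case.* If $y^*$ is regular, then $\mathcal K$ is a linear subspace. Indeed, if some retained pipe is below its upper bound, then all pipes at their upper bounds have $\theta_k^*>\lambda$, so $b_k=0$ for them. If there is no such pipe, then $b\le0$ and $\sum\ell_ky_k^*b_k=0$ force $b=0$.

As $F_3$ is odd, (A.3) shows that $F_2>0$ on $\mathcal K\setminus\{0\}$. Failure of quadratic growth would give (A.6) with $o(t_n^2)$ on the right. As in Step 4, this produces a unit vector $h\in\mathcal K$ with $F_2(h)=0$, a contradiction. □

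#### A.2.3. The retained pipes

**Lemma A.4.** *Along an approximating sequence, put $w^n=(y_S^n,q_S^n)$ and $d_n=\|w^n-w^*\|$. For large $n$ we have $d_n\le C\delta_n^{1/2}$, and $d_n\le C\delta_n$ if $y^*$ is regular. If $\delta_n>0$, then*

$$\Phi(y^n)=\Phi(y^*)+\lambda L\delta_n+o(\delta_n).\tag{A.7}$$

**Proof.** We drop the index on $\delta_n$ and $d_n$, and construct two corrections of size $O(\delta)$.

By Hoffman's bound and Lemma A.2, there is a vector $r_q=O(\delta^\nu)$ with $(q_S^*+r_q,\,q_R^n)\in\mathcal A$. Put $r=(\hat y_S(\delta)-y_S^*,\,r_q)$. The design $\hat y(\delta)$ competes with $y^n$ and agrees with it on $R$. Therefore

$$F(w^n)\le F(w^*+r).\tag{A.8}$$

By Lemmas A.1 and A.2, $\ell_S^\top(y_S^*-y_S^n)=L\delta$. So we can choose $v$ with

$$0\le v_k\le\max\{y_k^*-y_k^n,0\},\qquad \ell_S^\top v=L\delta .$$

Put $r'=(-v,r_q)$. Then $w^n-r'\in X$, and

$$\nabla F(w^*)^\top(r'-r)=\sum_{k\in S}\ell_k\theta_k^*v_k-\lambda L\delta\ge0.\tag{A.9}$$

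Taylor's formula gives

$$F(w^n-r')=F(w^n)-\nabla F(w^*)^\top r'+O(\delta(d+\delta)),\tag{A.10}$$

$$F(w^*+r)=F(w^*)+\nabla F(w^*)^\top r+O(\delta^2).$$

Together with (A.8) and (A.9), this shows that

$$F(w^n-r')-F(w^*)\le C\delta(d+\delta).$$

By Lemma A.3, the left side is at least $c\|w^n-r'-w^*\|^3$. Hence either $d\le C\delta$ or $d^3\le C\delta d$. In both cases $d\le C\delta^{1/2}$. In the regular case the exponent is 2, and we get $d\le C\delta$.

Finally, (A.9), (A.10) and $F(w^n-r')\ge F(w^*)$ give

$$F(w^n)\ge F(w^*)+\nabla F(w^*)^\top r-o(\delta)=\Phi(y^*)+\lambda L\delta-o(\delta).$$

Since $\Phi(y^n)\ge F(w^n)-g_R^\top q_R^n$ and $q_R^n=o(\delta)$, this is the lower bound in (A.7). The upper bound is (A.2). □

#### A.2.4. Conclusion for σ < 2

If a local solution $y^*$ were not strict, it would be the limit of other feasible points with the same objective value. These would form an approximating sequence with $\delta_n=0$. Lemmas A.2 and A.4 would then give $y^n=y^*$ for large $n$, a contradiction. So all local solutions are strict, and the compact set $\Omega_0$ is finite.

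Given a local solution $y^*$, choose a closed ball $U$ around it such that $y^*$ is the only minimizer of Φ on $Y_0\cap U$. By (A.2) and lower semi-continuity, the minimizers on $Y_\delta\cap U$ tend to $y^*$ as δ → 0. Lemmas A.2 and A.4 now give Theorem 2(d).

For global solutions, the same lemmas show that, for small ε, every $x\in\Omega^*(\varepsilon)$ lies within $C\varepsilon^{\sigma/2}$ of a point $x^*\in\Omega^*(0)$, and that Theorem 2(a) and (b) hold for this pair.

It remains to show that the same points $x^*$ occur for all small ε. Surround the points of $\Omega^*(0)$ by disjoint open balls. The function φ is rational on $x>0$, and $x_k^\sigma=\exp(\sigma\log x_k)$. By Wilkie's theorem, the set of ε > 0 for which $\Omega^*(\varepsilon)$ meets a given ball is a finite union of points and intervals. Each ball is therefore met either for all small ε or for no small ε. Let $\Omega^\sharp$ consist of the centres of the balls of the first kind. Then (3) holds.

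Finally, (A.2) holds for every point of $\Omega_0$, whereas (A.7) holds for every point corresponding to $\Omega^\sharp$. Comparing the two proves Theorem 2(c).

### A.3. The case σ > 2

Here ν < 1 and ρ < 1. For $y>0$, the Hessian of ψ has $\psi_{qq}>0$ and determinant $\frac12\nu(1-\nu)q^2y^{-2\nu-2}$. Thus ψ is convex on the closed half-plane $y\ge0$, and its Hessian is positive definite where $y>0$ and $q\ne0$.

Let $y^*\in\Omega_0$. Put $e_k^*=q_k^*(y_k^*)^{-\nu}$ for $k\in S$, and $e_k^*=0$ for $k\in R$. Let $\zeta\in\mathcal Z$. Since $2-\nu/\rho=1/\rho>1$,

$$0\le E\big(\hat y(|t|^{1/\rho}),\,q^*+t\zeta\big)-\Phi(y^*)=t\,(\ell\circ e^*-g)^\top\zeta+o(t)$$

for small $t$ of either sign. Hence $\ell\circ e^*-g\perp\mathcal Z$.

For $k\in S$, let $\Psi_k\ge0$ be the difference between ψ and its tangent plane at $(y_k^*,q_k^*)$. It vanishes only at that point and grows quadratically near it. For $y\in Y_0$ and $q\in\mathcal A$, the orthogonality just proved gives

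$$\begin{aligned}E(y,q)-\Phi(y^*)={}&\sum_{k\in S}\ell_k\Psi_k(y_k,q_k)+\sum_{k\in S}\ell_k(\theta_k^*-\lambda)(y_k^*-y_k)\\&+\lambda(V-\ell^\top y)+\sum_{k\in R}\ell_k\big(\psi(y_k,q_k)+\lambda y_k\big).\end{aligned}\tag{A.11}$$

All terms are non-negative, by (2). They vanish simultaneously only if $y=y^*$, so $\Omega_0=\{y^*\}$.

Apply (A.11) to an approximating sequence with $\delta_n>0$. Since $y_k^n\ge\delta_n$ on $R$, comparison with (A.2) gives (A.7), together with

$$\|y_S^n-y_S^*\|^2+\sum_{k\in R}\psi(y_k^n,q_k^n)\le C\delta_n^2 .$$

For $k\in R$, it follows that $\theta_k^n=\nu\psi(y_k^n,q_k^n)/y_k^n\le C\delta_n$. By Lemma A.1, $y_k^n=\delta_n$ for large $n$. This proves Theorem 2 for σ > 2, and also (3) with $\Omega^\sharp=\Omega^*(0)$.

### A.4. The case σ = 2

Here ν = 1. By (A.1), it suffices to prove that

$$d_H(\Omega_\delta,\Omega_0)\le C\delta.\tag{A.12}$$

#### A.4.1. Optimality conditions

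Call $(y,e,s)$ a *δ-optimal triple* if $y\in Y_\delta$, $\ell^\top y=V$, $s>0$, and

$$y\circ e\in\mathcal A,\qquad \ell\circ e-g\perp\mathcal Z,\qquad |e_k|<s\Rightarrow y_k=\delta,\qquad |e_k|>s\Rightarrow y_k=\bar y_k .$$

For such a triple, and for $y'\in Y_\delta$ and $q'\in\mathcal A$, completing squares gives

$$\begin{aligned}E(y',q')-E(y,y\circ e)={}&\sum_k\ell_k\psi(y_k',\,q_k'-e_ky_k')\\&+\frac12\sum_k\ell_k(s^2-e_k^2)(y_k'-y_k)+\frac{s^2}2(V-\ell^\top y').\end{aligned}$$

All terms are non-negative. Therefore $y\in\Omega_\delta$, and $\Omega_\delta$ consists exactly of those $y'$ for which $(y',e,s)$ is δ-optimal.

Suppose that (A.12) fails. Choose $\delta_n\downarrow0$ with $d_H(\Omega_{\delta_n},\Omega_0)/\delta_n\to\infty$, and let $y^n$ be a point of $\Omega_{\delta_n}$ farthest from $\Omega_0$. We may assume that $y^n\to y^*\in\Omega_0$. Put

$$e_k^n=q_k^n/y_k^n,\qquad s_n=\min\{|e_k^n|\mid y_k^n>\delta_n\}.$$

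Since $\theta_k^n=(e_k^n)^2/2$, Proposition 2 and Lemma A.1 show that, for large $n$, the triple $(y^n,e^n,s_n)$ is $\delta_n$-optimal and $s_n^2\ge\lambda$. The numbers $s_n$ are bounded, because $s_n\le|e_k^n|$ for $k\in S$. So are the vectors $e^n$, because $|e_k^n|\le\max\{s_n,|q_k^n|/\bar y_k\}$.

Pass to a subsequence along which $(e^n,s_n)\to(e^*,s^*)$ and the signs of $e_k^n$ and $|e_k^n|-s_n$ are independent of $n$. Let $\varsigma_k$ be the sign of $e_k^n$. Let $I_-$, $I_0$ and $I_+$ be the sets where $|e_k^n|-s_n$ is negative, zero and positive, respectively. The limit $(y^*,e^*,s^*)$ is 0-optimal.

#### A.4.2. Perturbed solutions are close to $\Omega_0$

The substitution $u=sy$ makes the optimality conditions linear. Consider the following system in $(u,q,e,s)$:

$$q\in\mathcal A,\qquad \ell\circ e-g\perp\mathcal Z,\qquad \ell^\top u=sV,\qquad 0\le u\le s\bar y,$$

$$\begin{array}{llll}|e_k|\le s,&u_k=0,&q_k=0,&k\in I_-,\\ e_k=\varsigma_ks,&&q_k=\varsigma_ku_k,&k\in I_0,\\ \varsigma_ke_k\ge s,&u_k=s\bar y_k,&q_k=\bar y_ke_k,&k\in I_+ .\end{array}$$

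It is solved by $(s^*y^*,q^*,e^*,s^*)$. Any solution with $s>0$ gives a 0-optimal triple $(u/s,e,s)$.

The point $(s_ny^n,q^n,e^n,s_n)$ violates the system only on $I_-$, and only by $O(\delta_n)$. Since $s_n\ge\sqrt\lambda$, Hoffman's bound yields $\tilde y^n\in\Omega_0$ with

$$\|\tilde y^n-y^n\|\le C\delta_n.\tag{A.13}$$

By the choice of $y^n$, all of $\Omega_{\delta_n}$ lies within $C\delta_n$ of $\Omega_0$.

#### A.4.3. Every point of $\Omega_0$ is reached

Let $N$ be the set of coordinates that are not constant on $\Omega_0$. For every $y^0\in\Omega_0$, the triple $(y^0,e^*,s^*)$ is 0-optimal. Hence $|e_k^*|=s^*$ on $N$, and every difference Δ of two points of $\Omega_0$ satisfies

$$e^*\circ\Delta\in\mathcal Z,\qquad \ell^\top\Delta=0.\tag{A.14}$$

Take $\Delta=y^0-y^*$. Since $\ell\circ(e^n-e^*)\perp\mathcal Z$, and $e_k^n$ has the sign of $e_k^*$ on $N$,

$$0=\sum_{k\in N}\ell_k(e_k^n-e_k^*)e_k^*\Delta_k=s^*\sum_{k\in N}\ell_k\big(|e_k^n|-s_n\big)\Delta_k .$$

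On $I_-$ we have $y_k^*=0$, so $\Delta_k\ge0$. On $I_+$ we have $y_k^*=\bar y_k$, so $\Delta_k\le0$. Every term of the last sum is thus non-positive, and hence zero. As $y^0$ was arbitrary, $N\subset I_0$, and $e_k^n=(s_n/s^*)e_k^*$ on $N$.

Now let Δ be any difference of two points of $\Omega_0$. By (A.14) and the last identity, $(y^n+\Delta,e^n,s_n)$ is $\delta_n$-optimal, provided that $\delta_n\mathbf 1\le y^n+\Delta\le\bar y$.

The set $\Omega_0$ is convex, so it contains a point $y^c$ with $0<y_k^c<\bar y_k$ for all $k\in N$. Given $y^0\in\Omega_0$, choose

$$\Delta=(1-C_1\delta_n)y^0+C_1\delta_ny^c-\tilde y^n .$$

Outside $N$ this vector vanishes. On $N$, (A.13) shows that $y^n+\Delta$ satisfies the bounds for large $n$ if $C_1$ is large enough, independently of $n$ and $y^0$. Thus $y^n+\Delta\in\Omega_{\delta_n}$, and this point lies within $C\delta_n$ of $y^0$.

We have shown that $d_H(\Omega_{\delta_n},\Omega_0)\le C\delta_n$ along the subsequence, contrary to the choice of $\delta_n$. This proves (A.12) and completes the proof of both theorems. □

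## References

[1] A. Alkhaled, J. Haskovec, K. Nik, Optimal transportation networks with non-Newtonian flows, arXiv:2612.24244, 2026.

[2] J.F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[3] S.-S. Chang, M. Roper, Minimal transport networks with general boundary conditions, arXiv:1709.00694, 2017.

[4] M. Durand, Structure of optimal transport networks subject to a global constraint, Phys. Rev. Lett. 98 (2007) 088701.

[5] A. Evgrafov, Simultaneous optimization of topology and geometry of flow networks, Struct. Multidiscip. Optim. 32 (2006) 99–109.

[6] A. Evgrafov, M. Patriksson, On the convergence of stationary sequences in topology optimization, Int. J. Numer. Methods Engrg. 64 (2005) 17–44.

[7] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[8] Y. Hu, C. Li, K. Meng, X. Yang, Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems, arXiv:1708.07010, 2017.

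[9] A. Klarbring, J. Petersson, B. Torstenfelt, M. Karlsson, Topology optimization of flow networks, Comput. Methods Appl. Mech. Engrg. 192 (2003) 3909–3932.

[10] M. Patriksson, J. Petersson, Existence and continuity of optimal solutions to some structural topology optimization problems including unilateral constraints and stochastic loads, ZAMM 82 (2002) 435–459.

[11] J. Petersson, On continuity of the design-to-state mappings for trusses with variable topology, Int. J. Engrg. Sci. 39 (2001) 1119–1141.

[12] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Program. Study 14 (1981) 206–214.

[13] A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996) 1051–1094.
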